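# Unsupervised Features Suffice for Noise-Tolerant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of unsupervised representation learning give sufficient conditions for success, usually by assuming a link between the inputs and the labels. We prove a converse that needs no such link. Take any learner that uses labels through $q$ adaptive statistical queries of tolerance $\tau$, such as gradient training with approximate gradients. Run it as if the labels were pure noise, and record its queries. For every input distribution, this produces $\tilde O(q/\tau^2)$ features on which a linear classifier matches the learner's agnostic guarantee, up to any fixed additive accuracy. The same features serve all tasks at once. It follows that a single property of the unlabeled distribution is necessary and sufficient for agnostic learning by statistical queries, by noisy one-pass algorithms, and by a linear classifier trained on unsupervised features with the hinge loss. The same property governs detection by low-degree statistics. The dimension bound is optimal up to logarithms. For learners that tolerate only a fraction $\rho$ of corrupted labels, the largest possible advantage over unsupervised features is $1/2-\rho$.

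## 1 Introduction

A common way to build a predictor is to learn features from unlabeled data, freeze them, and fit a linear classifier. The alternative is to train end to end, so that the labels can shape the features. McNamara, Ong and Williamson [MOW16] asked when the first pipeline works. They gave modular sufficient conditions, two of which must be supplied by a domain expert, and left necessity open.

Our main result is that the pipeline can match any statistical query learner that tolerates label noise. The reduction is constructive and has polynomial overhead. Its feature learner is the given learner, run without labels. The reduction also identifies the condition that governs the pipeline. This condition involves only the unlabeled distribution and the class of hypotheses to be matched.

Section 2 reviews earlier work. Section 3 states the reduction, the condition and the matching lower bounds. Section 4 applies them to gradient training. The Supplement contains the proofs and a second example, on symmetric distributions.

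### 1.1 What is and is not claimed

Two points fix the scope. 1) We compare guarantees that hold over a family of noise patterns. On one particular clean task, end-to-end learning can be much better, and Theorem 3 determines by how much. 2) We cover three broad models of computation, but not all efficient algorithms. Some restriction is unavoidable (Supplement A). Within these models, the input distribution and the hypothesis class are arbitrary.

## 2 Related work

Kamath, Montasser and Srebro [KMS20] distinguish fixed features from features that depend on the input distribution. Feldman, Kamath and Srebro [FKS26] asked whether distribution-free statistical query (SQ) or gradient learning implies a small *fixed* representation. It does not [Pat26, Bar26].

The known positive results are more limited. Distribution-free learning by correlational or label-non-adaptive queries implies a large margin [Fel08, DF19]. Successful gradient training from a zero-output initialization gives the tangent kernel a small advantage over guessing [MKAS21]. Distribution-free gradient training gives random features for most targets under a prior [KM25]. Our result covers arbitrary adaptive queries and every target, and it preserves the error guarantee. In exchange, it uses unlabeled data and assumes noise tolerance.

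### 2.1 Relationship to characterizations of agnostic learning

Approximation in $L_1$ by a linear space suffices for agnostic learning [KKMS08]. SQ converses are known for polynomial features under product distributions [DFTWW15] and the Gaussian [DKPZ21], and for distribution-free correlational queries [GKK20]. These results require closure properties of the class. In general, SQ learners can beat polynomial regression by a superpolynomial factor [DKR25]. We show that linear regression becomes optimal again, for every class and marginal, once its features are learned from unlabeled data.

The closest earlier work is Feldman's characterization of SQ learning under a fixed marginal, including agnostic learning, in terms of correlations between functions [Fel12]. Our proof also relies on several known ideas:

- answering queries with zero [BFJ+94];
- collecting the resulting queries as correlating functions [Fel08, Fel12];
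- $L_1$ duality, as in [DFTWW15, DKPZ21].

To our knowledge, the resulting linear representation, its lossless risk bound and its optimal dimension are new. Related comparisons of SQ algorithms with other models appear in [KLNRS11, SVW16, BBH+21].

### 2.2 Relationship to semi-supervised learning

In the model of Balcan and Blum [BB10], unlabeled data removes hypotheses that are incompatible with the marginal. We use no compatibility assumption. Hopkins et al. [HKLM22] build a cover of a class by running a learner on every labeling of an unlabeled sample. That applies to any learner, but the cover can be exponentially large. We need only a linear span, and polynomially many runs suffice.

## 3 When unsupervised representation learning matches end-to-end learning

### 3.1 Problem statement

Let $X$ be finite, let $Y=\{-1,1\}$, and let $P_X$ be any distribution on $X$. No upper bound below depends on $|X|$. Write $\langle u,v\rangle=\mathbb E_{P_X}[uv]$. The letters $C,c$ denote absolute positive constants, and $\operatorname{clip}$ truncates to $[-1,1]$.

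A *task* is a function $\psi:X\to[-1,1]$, interpreted as $\psi(x)=\mathbb E[y\mid x]$. The zero-one risk of $h:X\to Y$ is
$$R(h)=\tfrac12\big(1-\langle\psi,h\rangle\big).$$
For $b\in[0,1]$, let $\mathcal T_b(h)$ be the set of tasks with $\Pr[y\ne h(x)\mid x]\le b$ for all $x$. Thus $\mathcal T_0(h)$ contains only the noiseless task, $\mathcal T_{1/2}(h)$ contains the tasks for which $h$ is a Bayes classifier, and $\mathcal T_1(h)$ contains all tasks.

**End-to-end learners.** A *$(q,\tau)$-learner* $\mathcal A$ starts with a random seed. The seed is independent of the task, but may include unlabeled data or any other information about $P_X$. The learner adaptively chooses $q\ge1$ functions $\phi:X\to[-1,1]$. For each, an oracle returns a number within $\tau$ of $\langle\psi,\phi\rangle=\mathbb E[y\phi(x)]$. The learner then outputs an arbitrary classifier.

This includes the usual SQ model [Kea98]. A general query splits as $\phi_0(x)+y\phi_1(x)$, and the first part needs only unlabeled data [BF02].

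Let $R(\mathcal A)$ be the expected risk of the output under the worst valid oracle. The learner's regret against $h$ is
$$\operatorname{Reg}_b(h)=\sup_{\psi\in\mathcal T_b(h)}\big[R(\mathcal A)-R(h)\big].$$
For $b\ge1/2$ this is nonnegative, as the task $\psi=0$ shows. A learner has *agnostic excess risk $\epsilon$* for a class $H$ if $\operatorname{Reg}_1(h)\le\epsilon$ for all $h\in H$.

**Feature learner $f_L$.** A *blind run* of $\mathcal A$ is a run in which every query is answered by $0$. These are the exact answers for uniformly random labels. Perform $r$ independent blind runs. Let $f:X\to[-1,1]^d$ list all their queries and outputs, so that $d=r(q+1)$.

**Hypothesis learner $h_L^Z$.** Given $m_l$ labeled examples, minimize the empirical hinge loss $(1-y\,w\cdot f(x))_+$ over $\|w\|_1\le W$. Draw $\theta$ uniformly from $[-1,1]$ and return $h^Z(z)=\operatorname{sign}(w\cdot z-\theta)$. We call this the *probe*.

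### 3.2 A necessary and sufficient condition

The first theorem shows that the pipeline inherits the guarantees of the learner from which it was built. It does not refer to a hypothesis class.

**Theorem 1.** *Let $\mathcal A$ be a $(q,\tau)$-learner, let $0<\tau\le\eta<1$, and let $\delta\in(0,1)$. Set*
$$r=\Big\lceil \frac{C}{\eta\tau^2}\log\frac{2q}{\tau\delta}\Big\rceil,\qquad W=\frac2\tau,\qquad m_l\ge\frac{8\ln(2d)}{\tau^2\eta^2}.$$
*With probability at least $1-\delta$ over the blind runs, the following holds simultaneously for every $h:X\to Y$, every $b\in[1/2,1]$ and every task in $\mathcal T_{2b-1}(h)$:*
$$\mathbb E\,R(h^Z\circ f)\le R(h)+\operatorname{Reg}_b(h)+2\eta .$$
*The expectation is over the labeled sample and $\theta$.*

The assumption $\tau\le\eta$ is harmless, since reducing the tolerance cannot increase regret. The two endpoints of the range of $b$ read as follows.

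- For $b=1$, the pipeline has the learner's agnostic guarantee on all tasks.
- For $b=1/2$, the learner need only succeed when $h$ is the Bayes classifier. The pipeline then learns $h$ from clean labels.

The number of labels is only logarithmic in $q$. If the learner, its queries and its output run in polynomial time and $1/\tau$ is polynomial, then the pipeline runs in polynomial time.

The features cannot in general be fixed in advance. For disjunctions on $n$ bits and constant accuracy, Theorem 1 and the learner of [DKR25] give $2^{\tilde O(n^{1/3})}$ features under every marginal. A single linear space with $L_1$ error $1/3$ under all marginals has pointwise error $1/3$ by minimax. It therefore needs dimension $2^{\Omega(\sqrt n)}$ [KS10].

We now isolate the condition. For $d\ge1$, define the *width* of $H$ under $P_X$ by
$$\omega(d)=\min_f\ \max_{h\in H}\ \min_{\|w\|_1\le d}\ \tfrac12\,\mathbb E_{P_X}\big|h-w\cdot f\big|,$$
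where $f$ ranges over lists of at most $d$ functions $X\to[-1,1]$.

| Component | Statement | Verification |
|---|---|---|
| Unlabeled distribution | The features approximate $H$ | Unlabeled sample, Theorem 2(e) |
| Labeled distribution | No assumption | None needed |
| Feature learner | Blind runs find good features | Lemmas 5–7 |
| Hypothesis learner | The probe exploits them | Lemma 8 |
| End-to-end learner | It cannot beat the width | Theorem 2(b)–(d) |

*Table 1: The components of the argument.*

The same condition governs two further models. Neither involves an adversarial oracle.

A *one-pass learner* reads independent labeled examples in sequence. From example $t$ it keeps only a message $z_t\sim Q_t(\cdot\mid x_t,y_t)$. The channel $Q_t$ may depend on the seed and on earlier messages. The output is a function of the seed and the messages. The learner's *capacity* $J$ is the expectation, under uniformly random labels, of
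$$\sum_t\int\frac{\mathbb E_{x,y}\,Q_t(z\mid x,y)^2}{\mathbb E_{x,y}\,Q_t(z\mid x,y)}\,dz .$$
With $m$ examples and $k$-bit messages, $J\le m2^k$. For stochastic gradient descent with gradient norms at most $G$ and added noise $\mathcal N(0,G^2I)$, we have $J\le e^4m$ for any number of parameters.

A *degree-$k$ statistic* is a function of $m$ examples that is a polynomial of degree at most $k$ in their labels. It *detects advantage $\epsilon$* if it has mean $0$ and variance at most $1$ when $\psi=0$, and mean at least $1$ whenever some $h\in H$ has $R(h)\le1/2-\epsilon$.

**Theorem 2.** *Fix any $P_X$, any $H$ and any $\eta\in(0,1)$.*

*(a) Sufficiency. On features attaining $\omega(d)$, the probe has agnostic excess risk $\omega(d)+\eta$ using $\operatorname{poly}(d/\eta)$ labels. Some $(q,\tau)$-learner with $q,1/\tau\le\operatorname{poly}(d/\eta)$ achieves the same. Some degree-two statistic on $\operatorname{poly}(d/\eta)$ examples detects advantage $\omega(d)+\eta$.*

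*(b) If a $(q,\tau)$-learner with $\tau\le\eta$ has agnostic excess risk $\epsilon$, then*
$$\omega\big(Cq\eta^{-1}\tau^{-2}\log(2q/\tau)\big)\le\epsilon+\eta.$$

*(c) If a one-pass learner of capacity $J$ has agnostic excess risk $\epsilon$, then*
$$\omega\big((64J+4)/\eta^2\big)\le\epsilon+\eta.$$

*(d) If a degree-$k$ statistic on $m$ examples detects advantage $\epsilon$, then $\omega(4m^k)\le\epsilon$.*

*(e) Verification. For given $f:X\to[-1,1]^d$ and $W\ge1$, consider $\max_{h\in H}\min_{\|w\|_1\le W}\frac12\mathbb E|h-w\cdot f|$. With probability at least $1-\delta$, its value on $m_u$ fresh unlabeled examples is correct to within*
$$C\Big(\sqrt{\operatorname{VC}(H)/m_u}+W\sqrt{\ln(2d/\delta)/m_u}\Big).$$

Part (e) is a statistical guarantee. Computing the maximum over $H$ may be expensive.

Finally, we ask what remains if the learner tolerates less noise. Suppose its risk is at most $\min_H R(h)+\eta$ only on tasks where this minimum is at most $\rho<1/2$. One extra query lets it negate a bad output. This costs at most $\tau$ and ensures risk at most $1/2+\tau$ on every task. Its agnostic excess risk is then $1/2-\rho+O(\eta)$, and Theorem 1 transfers this bound to the pipeline. The next theorem shows that neither this bound nor the dimension can be improved.

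**Theorem 3.** *Fix $\rho\in[0,1/2)$ and $\eta\in(0,1-2\rho)$, and let $N$ be sufficiently large. Put $d_N=c\eta^2N/\ln N$.*

*(a) Noise. There are $P_X$, a class $H$ and a $(q,\tau)$-learner with $q,1/\tau\le\operatorname{poly}(\log N,1/\eta)$, such that the learner's risk is at most $\min_H R(h)+\eta$ whenever this minimum is at most $\rho$. Yet for every feature map into $\mathbb R^d$ with $d\le d_N$, the best affine classifier has risk at least $1/2-\rho-\eta$, on average over the noiseless tasks $h\in H$.*

*(b) Dimension. There are $P_X$ and $H$ with the following properties. For every integer $1\le B\le N$, some $(q,\tau)$-learner has agnostic excess risk $4\eta$ with*
$$q=O\big((N/B)\,\eta^{-2}\ln(N/\eta)\big),\qquad \tau^{-2}=O\big(B\,\eta^{-2}\ln(N/\eta)\big).$$
*Yet for every feature map of dimension at most $d_N$, the best affine classifier has average noiseless risk at least $(1-\eta)/2$.*

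These lower bounds allow full knowledge of $P_X$, unbounded weights and exact minimization of zero-one loss.

## 4 Application of Theorem 1: gradient training

We apply the reduction to a differentiable model. Here blind runs amount to training on random labels, a procedure studied empirically in [MAT+20].

### 4.1 Training on random labels yields sufficient features

Let $N_\vartheta:X\to\mathbb R$ have $p$ parameters, with $|\partial_jN_\vartheta(x)|\le1$. A training procedure draws $\vartheta_0$, takes $T$ steps and outputs $\operatorname{sign}N_{\vartheta_T}$. At each step it receives the population gradient of the logistic loss, with error at most $\tau$ in each coordinate. Its update rule is arbitrary. Define $\operatorname{Reg}_b$ using the worst adaptively chosen errors.

The *label-free version* of the procedure replaces each gradient by an unlabeled-sample estimate of
$$\tfrac12\,\mathbb E\big[\tanh(N_\vartheta/2)\,\nabla N_\vartheta\big].$$

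**Theorem 4.** *Use the parameters of Theorem 1 with $q=pT$. Run the label-free version $r$ times, with $C\tau^{-2}\ln(2pT/\eta)$ fresh unlabeled examples per step. Let $f$ list all derivatives $\partial_jN_{\vartheta_t}$ used in these runs, and their final classifiers. With probability at least $1-\delta$, for all $h$, all $b\in[1/2,1]$ and all tasks in $\mathcal T_{2b-1}(h)$,*
$$\mathbb E\,R(h^Z\circ f)\le R(h)+\operatorname{Reg}_b(h)+3\eta.$$
*For plain gradient descent from a fixed $\vartheta_0$ with $N_{\vartheta_0}\equiv0$, the $p$ tangent features at $\vartheta_0$ and a constant feature suffice.*

The last statement holds for any step sizes and any number of steps. The parameters may move arbitrarily far when trained on real labels. Even so, the procedure's agnostic guarantee is matched by its tangent features.

### 4.2 Identifying the components

The logistic gradient splits as
$$\nabla\,\mathbb E\ln\big(1+e^{-yN_\vartheta}\big)=\tfrac12\mathbb E\big[\tanh(N_\vartheta/2)\nabla N_\vartheta\big]-\tfrac12\mathbb E\big[y\nabla N_\vartheta\big].\tag{1}$$
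The first term uses no labels. The second consists of $p$ queries, which a blind run sets to zero. Supplement C completes the argument.

## 5 Conclusion

In the models studied here, an agnostic guarantee never requires labels to choose the features. The width of the class under the unlabeled distribution determines the achievable excess risk, up to polynomial changes in resources. Any efficient SQ learner can be used to find features that match its guarantee. For such learners, the possible advantage of end-to-end training decreases linearly with the fraction of corrupted labels tolerated, and vanishes at one half.

## References

[BB10] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. JACM, 2010.

[Bar26] D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335.

[BBH+21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.

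[BES02] S. Ben-David, N. Eiron, H. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.

[BF02] N. Bshouty, V. Feldman. On using extended statistical queries to avoid membership queries. JMLR, 2002.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.

[CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.

[DFTWW15] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.

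[DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.

[DKR25] I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

[Fel08] V. Feldman. Evolvability from learning algorithms. STOC, 2008.

[Fel12] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. JCSS, 2012.

[FGKP09] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput., 2009.

[Fil16] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. Electron. J. Combin., 2016.

[FK15] V. Feldman, P. Kothari. Agnostic learning of disjunctions on symmetric distributions. JMLR, 2015.

[FKS26] V. Feldman, P. Kamath, N. Srebro. Invited open problem: Is the power of deep learning over linear models inherently distribution dependent? COLT, 2026.

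[GKK20] A. Gollakota, S. Karmalkar, A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925.

[HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[KM25] A. Karchmer, E. Malach. The power of random features and the limits of distribution-free gradient descent. ICML, 2025.

[KMS20] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT, 2020.

[KS10] A. Klivans, A. Sherstov. Lower bounds for agnostic learning via approximate rank. Comput. Complexity, 2010.

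[MAT+20] H. Maennel et al. What do neural networks learn when trained with random labels? NeurIPS, 2020.

[MKAS21] E. Malach, P. Kamath, E. Abbe, N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. ICML, 2021.

[MOW16] D. McNamara, C. S. Ong, R. Williamson. A modular theory of feature learning. arXiv:1611.03125.

[Pat26] S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780.

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.

[SVW16] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT, 2016.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

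# Supplementary material

## A Technical discussion of the condition

### A.1 Why the learner must be restricted

Consider parities of the first $\log n\log\log n$ of $n$ uniform bits. At constant accuracy they are agnostically learnable in polynomial time [BKW03, FGKP09], but not by a polynomial SQ learner [BFJ+94]. By Theorem 2(a), they do not have small width at polynomial $d$. So Theorem 2 cannot extend to all efficient algorithms.

### A.2 One round of label queries suffices

Let $f$ attain $\omega(d)$. Query every $\langle\psi,f_j\rangle$ once, with tolerance $\eta/d$. For $p=w\cdot f$ with $\|w\|_1\le d$, the answers and $P_X$ determine
$$L(w)=-\langle\psi,p\rangle+\mathbb E(|p|-1)_+$$
to within $\eta$. Minimize this estimate and apply a random threshold, as the probe does.

The expected risk of the classifier obtained from $w$ is $\frac12(1-\langle\psi,\operatorname{clip}p\rangle)\le\frac12(1+L(w))$. Also, $L(w)\le-\langle\psi,h\rangle+2\mathbb E|h-p|$ for every classifier $h$. The excess risk is therefore at most $2\omega(d)+\eta$. With Theorem 2(b), this makes any agnostic SQ learner non-adaptive in the labels, at a factor two in excess risk and an additive $O(\eta)$.

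## B Main theorem proofs and lemmas

For a seed $s$, let $F(s)$ be the list of $q+1$ functions from its blind run. Put
$$M_s(\psi)=\max_{\phi\in F(s)}|\langle\psi,\phi\rangle|.$$

### B.1 Proof of Theorem 1

The first lemma says that a task nearly invisible to the sampled runs is nearly invisible to a fresh run. It must hold for all tasks at once, because duality will choose the task after the features. The proof uses double sampling and a perceptron-style cover, as in [Zha02].

**Lemma 5.** *Let $s_1,\dots,s_r$ be independent seeds, with $r$ as in Theorem 1. With probability at least $1-\delta$, every task $\psi$ satisfies*
$$\max_{i\le r}M_{s_i}(\psi)\le\tau/2\quad\Longrightarrow\quad\Pr_s[M_s(\psi)>\tau]\le\eta .$$

**Proof.** Draw further independent seeds $s'_1,\dots,s'_r$. Let $E$ be the event that some task has $M_{s_i}(\psi)\le\tau/2$ for all $i$, and $M_{s_i'}(\psi)>\tau$ for at least $\eta r/2$ indices.

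If the claimed implication fails, fix a task witnessing the failure. Since $\eta r\ge8$, Chebyshev's inequality shows that this task witnesses $E$ with conditional probability at least $1/2$. So the failure probability is at most $2\Pr[E]$.

Condition on the unordered pairs $\{s_i,s_i'\}$. Their blind runs supply at most $2d$ functions, each of $L_2(P_X)$ norm at most one. Put $\alpha=\tau/4$. Given $\psi$, start with $u=0$. While one of these functions satisfies $|\langle\psi-u,\phi\rangle|>\alpha$, update
$$u\leftarrow u+\alpha\operatorname{sign}(\langle\psi-u,\phi\rangle)\,\phi .$$
Each update decreases $\|\psi-u\|_2^2$ by at least $\alpha^2$, so there are at most $16/\tau^2$ updates. The final $u$ lies in a set $U$ of size at most $(4d+1)^{16/\tau^2}$ that depends only on the unordered pairs.

If $\psi$ witnesses $E$, its $u$ has $M_{s_i}(u)\le3\tau/4$ for all $i$, and $M_{s'_i}(u)>3\tau/4$ for at least $\eta r/2$ indices. The pairs are ordered independently and uniformly. For fixed $u$, this event therefore has probability at most $2^{-\eta r/2}$. The failure probability is at most
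$$2\,(4r(q+1)+1)^{16/\tau^2}\,2^{-\eta r/2},$$
which is at most $\delta$ for large enough $C$. ∎

**Lemma 6.** *If $\psi\in\mathcal T_b(h)$ and $\Pr_s[M_s(\psi)>\tau]\le\eta$, then*
$$\langle\psi,h\rangle\le2\operatorname{Reg}_b(h)+\tau+\eta.$$

**Proof.** Use the oracle that returns $0$ when $|\langle\psi,\phi\rangle|\le\tau$, and the exact value otherwise. This oracle is valid. If $M_s(\psi)\le\tau$, induction on the queries shows that the run is the blind run. Its output $g$ belongs to $F(s)$, so $\langle\psi,g\rangle\le\tau$. For the remaining seeds, $\langle\psi,g\rangle\le1$. Hence $\mathbb E\langle\psi,g\rangle\le\tau+\eta$. By the definition of regret, $\langle\psi,h\rangle-\mathbb E\langle\psi,g\rangle\le2\operatorname{Reg}_b(h)$. ∎

For $a\in[0,1]$, define $\ell_a(t)=\max\{1-t,\ a(t-1)\}$. Thus $\ell_0$ is the hinge loss, and $\ell_1(hp)=|h-p|$ when $h=\pm1$.

**Lemma 7.** *Let $b\in[1/2,1]$, $a=2b-1$, $\beta\ge0$ and $W>0$. Suppose every $\psi\in\mathcal T_b(h)$ with $\max_j|\langle\psi,f_j\rangle|\le1/W$ has $\langle\psi,h\rangle\le\beta$. Then some $w$ with $\|w\|_1\le W$ satisfies $\mathbb E\,\ell_a(h\,w\cdot f)\le\beta$.*

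**Proof.** We have $\ell_a(t)=\max_{v\in[-a,1]}v(1-t)$. Moreover, $\psi\in\mathcal T_b(h)$ exactly when $h\psi$ takes values in $[-a,1]$. Therefore
$$\mathbb E\,\ell_a(h\,w\cdot f)=\max_{\psi\in\mathcal T_b(h)}\langle\psi,h-w\cdot f\rangle.$$
By the minimax theorem, the minimum of this quantity over $\|w\|_1\le W$ equals
$$\max_{\psi\in\mathcal T_b(h)}\Big[\langle\psi,h\rangle-W\max_j|\langle\psi,f_j\rangle|\Big].$$
If all the correlations are at most $1/W$ in absolute value, the bracket is at most $\beta$. Otherwise it is negative. ∎

**Lemma 8.** *Let $f:X\to[-1,1]^d$ and $\|w\|_1\le W$. On every task in $\mathcal T_a(h)$, the probe satisfies*
$$\mathbb E\,R(h^Z\circ f)\le R(h)+\tfrac12\mathbb E\,\ell_a(h\,w\cdot f)+W\sqrt{2\ln(2d)/m_l}.$$

**Proof.** Fix $x$. Let $t=h(x)\,w\cdot f(x)$, and let $e\le a$ be the probability that $y\ne h(x)$. The conditional hinge loss is
$$(1-e)(1-t)_++e(1+t)_+\le2e+\ell_a(t).$$
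Indeed, for $t\ge1$ the left side is $2e+e(t-1)$, and for $t\le1$ we have $(1+t)_+\le2$. So the population hinge loss of $w$ is at most $2R(h)+\mathbb E\ell_a(h\,w\cdot f)$.

The $\ell_1$ ball has Rademacher complexity at most $W\sqrt{2\ln(2d)/m_l}$. Since the hinge loss is 1-Lipschitz, the expected excess hinge loss of the empirical minimizer is at most twice this quantity [SB14, Chapter 26].

Finally, a uniform threshold misclassifies a score $p$ with probability $\frac12(1-y\operatorname{clip}p)\le\frac12(1-yp)_+$. ∎

**Proof of Theorem 1.** Assume the event of Lemma 5, which does not depend on $h$ or $b$. By Lemma 6, the hypothesis of Lemma 7 holds with $W=2/\tau$ and $\beta=2\operatorname{Reg}_b(h)+2\eta$. So for every $h$ and $b$ there is $w$ with
$$\|w\|_1\le2/\tau,\qquad \mathbb E\,\ell_{2b-1}(h\,w\cdot f)\le2\operatorname{Reg}_b(h)+2\eta.\tag{2}$$
Apply Lemma 8. Its last term is at most $\eta$ by the choice of $m_l$. ∎

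### B.2 Proof of Theorem 2

We need a spectral form of Lemma 7. Operators act on $L_2(P_X)$, and $u\otimes u$ denotes the map $v\mapsto\langle u,v\rangle u$.

**Lemma 9.** *Let $K$ be positive semidefinite with trace at most $S$, where $S\ge1$, and let $\epsilon\ge0$. Suppose every task with $\langle\psi,K\psi\rangle<1$ has $\langle\psi,h\rangle\le2\epsilon$ for all $h\in H$. Then $\omega(4S)\le\epsilon$.*

**Proof.** Put $D=2S$. In an orthonormal eigenbasis, at most $D$ functions $u_j$ have eigenvalue at least $1/2$. For these, set $f_j=\operatorname{clip}(u_j/\sqrt D)$.

If $\langle\psi,K\psi\rangle\ge1$, these eigenfunctions contribute at least $1/2$. Their eigenvalues sum to at most $S$, so one of them has $|\langle\psi,u_j\rangle|\ge1/\sqrt D$. The inequality $(|u|-B)_+\le u^2/(4B)$ gives
$$\mathbb E\big|u_j-\sqrt D f_j\big|\le\frac1{4\sqrt D}.$$
Hence $|\langle\psi,f_j\rangle|\ge3/(4D)$. Lemma 7 now applies with $b=1$, $W=2D$ and $\beta=2\epsilon$. ∎

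**Part (a).** The claim for the probe is Lemma 8 with $a=1$ and $W=d$.

For the SQ learner, run projected subgradient descent on the population hinge loss over $\|w\|_1\le d$, starting at zero. A subgradient is $-\mathbb E[yf\,\mathbf 1\{y\,w\cdot f<1\}]$. At most $d$ queries estimate it to within $\tau$ per coordinate, and the estimate has Euclidean norm at most $2\sqrt d$. After $T$ steps, the standard regret bound shows that the average iterate has suboptimality at most $2d^{3/2}/\sqrt T+2d\tau$. Take $T=\lceil4d^3/\eta^2\rceil$ and $\tau=\eta/(2d)$, and threshold as in Lemma 8.

For detection, use $\sum_{i\ne j}y_iy_j\,f(x_i)\cdot f(x_j)$. When $\psi=0$, its mean is zero and its variance is at most $2m(m-1)d^2$. If $R(h)\le1/2-\omega(d)-\eta$, then $\|\mathbb E[\psi f]\|_\infty\ge2\eta/d$. The mean is then at least $4m(m-1)\eta^2/d^2$. After normalization, $m=O(d^3/\eta^2)$ suffices.

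**Part (b).** Apply (2) with $b=1$ and $\delta=1/2$.

**Part (c).** Let $P_0$ be the law of the seed and messages under random labels, with expectation $\mathbb E_0$. Let $P_\psi$ be their law under the task $\psi$. Given the past, write $\bar Q_t$ for the density of $z_t$ under random labels, and set
$$\phi_t(x)=\frac{Q_t(z_t\mid x,1)-Q_t(z_t\mid x,-1)}{2\bar Q_t(z_t)},\qquad K=\mathbb E_0\sum_t\phi_t\otimes\phi_t .$$
Since $(u-v)^2/4\le(u^2+v^2)/2$, we have $\operatorname{tr}K\le J$.

The likelihood ratio after $t$ messages is the $P_0$-martingale
$$L_t=\prod_{i\le t}\big(1+\langle\psi,\phi_i\rangle\big).$$
Stop it when it first reaches at least $2$, or at the last step $m$, and call the stopped value $L^*$. Before each increment its value is below $2$. Orthogonality of the increments gives
$$\mathbb E_0(L^*-1)^2\le4\langle\psi,K\psi\rangle.$$
On every path, $(1-L_m)_+\le|L^*-1|$. Therefore
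$$\operatorname{TV}(P_\psi,P_0)=\mathbb E_0(1-L_m)_+\le2\sqrt{\langle\psi,K\psi\rangle}.$$

Let $g$ be the output and $\bar g=\mathbb E_0g$. For every $h\in H$, the learner's guarantee gives
$$\langle\psi,h\rangle\le2\epsilon+\mathbb E_{P_\psi}\langle\psi,g\rangle\le2\epsilon+\langle\psi,\bar g\rangle+4\sqrt{\langle\psi,K\psi\rangle}.$$
Put $K'=(16K+\bar g\otimes\bar g)/\eta^2$. If $\langle\psi,K'\psi\rangle<1$, the last two terms are each at most $\eta$. Apply Lemma 9 to $K'$, with $S=(16J+1)/\eta^2$ and $\epsilon+\eta$ in place of $\epsilon$.

We also verify the capacity bounds quoted in Section 3.2. For discrete messages, $Q_t^2\le Q_t$ bounds each step by the alphabet size. For Gaussian messages with means $v(x,y)$, Jensen's inequality applied to the denominator bounds each step by
$$\mathbb E\exp\big(\|v(x,y)-v(x',y')\|^2/G^2\big)\le e^4,$$
where the two examples are independent.

**Part (d).** Write the statistic as $\sum_{|I|\le k}t_I(x_1,\dots,x_m)\prod_{i\in I}y_i$. The conditions at $\psi=0$ give $\mathbb Et_\emptyset=0$ and $\sum_{I\ne\emptyset}\mathbb Et_I^2\le1$. Under a task $\psi$, its mean is
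$$\sum_{I\ne\emptyset}\big\langle\bar t_I,\psi^{\otimes|I|}\big\rangle,\qquad \bar t_I=\mathbb E[t_I\mid x_I].$$

Let $A_I\psi$ be the result of integrating the first argument of $\bar t_I$ against $\psi$. The Hilbert–Schmidt norm of $A_I$ is at most $\|t_I\|_2$. Since $\|\psi\|_2\le1$, term $I$ of the mean is at most $\|A_I\psi\|_2$.

There are at most $m^k$ nonempty sets $I$. By Cauchy–Schwarz, the mean is at most $\sqrt{\langle\psi,K\psi\rangle}$, where $K=m^k\sum_{I\ne\emptyset}A_I^*A_I$ has trace at most $m^k$. So $\langle\psi,K\psi\rangle<1$ implies $\langle\psi,h\rangle<2\epsilon$ for all $h\in H$. Apply Lemma 9.

**Part (e).** By contraction, the Rademacher complexity of the functions $|h-w\cdot f|$ is at most the sum of the complexities of $H$ and of the $\ell_1$ ball. These are at most $C\sqrt{\operatorname{VC}(H)/m_u}$ [Ver18, Chapter 8] and $W\sqrt{2\ln(2d)/m_u}$. The functions are bounded by $W+1$. Symmetrization and McDiarmid's inequality give the stated deviation uniformly in $(h,w)$. Taking a minimum and a maximum preserves a uniform bound. ∎

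### B.3 Proof of Theorem 3

We begin with a standard counting argument, as in [BES02].

**Lemma 10.** *For large $N$ there is $A\in\{-1,1\}^{N\times N}$ with $\|A\|_{\mathrm{op}}\le C\sqrt N$ and the following property. Every matrix $\operatorname{sign}(w_u\cdot f(x)-\theta_u)$, with vectors of dimension $d\le d_N$, disagrees with $A$ on at least a $(1-\eta)/2$ fraction of entries.*

**Proof.** It suffices to take $d=\lfloor d_N\rfloor$. A small change of the thresholds removes zero scores without changing the classifications. Warren's theorem states that $M$ quadratic polynomials in $V\le M$ variables have at most $(8eM/V)^V$ strict sign patterns [War68]. With $M=N^2$ and $V=N(2d+1)$, this leaves at most $e^{CNd\ln N}$ matrices.

By Hoeffding's inequality, a uniformly random $A$ is too close to a given matrix with probability at most $e^{-\eta^2N^2/2}$. The union bound tends to zero when $c$ is small. The operator norm bound holds with probability tending to one [Ver18, Section 4.4]. ∎

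**Part (a).** We put a key on one part of the domain, as in [KLNRS11], and protect it with an error-correcting code.

Let $n=\lceil C\eta^{-4}\ln N\rceil$. By Hoeffding's inequality, there are $c_1,\dots,c_N\in\{-1,1\}^n$ with $|c_u\cdot c_v|\le\eta^2n/8$ for $u\ne v$. Let $X=[n]\sqcup[N]$. Put mass $\alpha=2\rho+\eta$ uniformly on the first part and mass $1-\alpha$ uniformly on the second. Let $h_u$ equal $c_u$ on the first part and row $u$ of $A$ on the second.

By Lemma 10, affine classifiers on any features of dimension at most $d_N$ have average noiseless risk at least
$$(1-\alpha)(1-\eta)/2\ge1/2-\rho-\eta.$$

The learner uses tolerance $\tau=\eta^2/(2n)$ and queries the indicator of each point of $[n]$. After rescaling and clipping, it obtains $v\in[-1,1]^n$ with $|v_i-\psi(i)|\le\eta/2$. It forms the list
$$\Lambda=\{u:\ v\cdot c_u\ge\eta n/2\}.$$
Cauchy–Schwarz gives $(|\Lambda|\eta/2)^2\le|\Lambda|+|\Lambda|^2\eta^2/8$, so $|\Lambda|\le8/\eta^2$.

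If $R(h_u)\le\rho$, then $\langle\psi,h_u\rangle\ge1-2\rho$. The second part of the domain contributes at most $1-\alpha$, so the first contributes at least $\eta$. Hence $\sum_i\psi(i)c_{u,i}\ge\eta n$, and $u\in\Lambda$.

The learner now queries every listed hypothesis and both constant classifiers. It returns the one with the largest answer. Its risk is within $\tau\le\eta$ of the best of them.

**Part (b).** Let $P_X$ be uniform on $[N]$, and let $H$ consist of the rows $h_u$ of $A$. Lemma 10 gives the lower bound.

The learner uses a random-sign sketch [CCF02]. Split $[N]$ into $\lceil N/B\rceil$ blocks of size at most $B$. For a large constant $C'$, set
$$L=C'\sqrt{B\ln(N/\eta)},\qquad \tau=\eta/L,\qquad k=\lceil C'\eta^{-2}\ln(N/\eta)\rceil.$$
For each block $I$, make $k$ queries of the form $\operatorname{clip}\big(\sum_{u\in I}\sigma_uh_u/L\big)$, each with fresh uniform signs $\sigma_u$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ no query is clipped at any point.

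Let $\gamma_u=\langle\psi,h_u\rangle$. Estimate $\gamma_u$ by averaging $L\sigma_u$ times the answers for its block. When there is no clipping, the error consists of an oracle error of at most $\eta$ and an average of $k$ independent copies of
$$\sum_{v\in I\setminus\{u\}}\sigma_u\sigma_v\gamma_v.$$
We have $\sum_v\gamma_v^2=\|A\psi\|^2/N^2\le C^2$. By Hoeffding's inequality, with probability at least $1-\eta$ all these averages have magnitude at most $\eta$.

On both events, every estimate is within $2\eta$. The hypothesis with the largest estimate then has excess risk at most $2\eta$. Including the failure events, the expected excess risk is at most $4\eta$. ∎

## C Supplementary material for the gradient example

**Proof of Theorem 4.** Define a $(pT,\tau)$-learner as follows. At each step, estimate the first term of (1) from fresh unlabeled data. Obtain the second term by querying the $p$ functions $\partial_jN_{\vartheta_t}$.

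The second term has error at most $\tau/2$ in each coordinate. By Hoeffding's inequality and a union bound, the first also has error at most $\tau/2$ throughout, except with probability $\eta$. Couple this run to one that substitutes the exact first term whenever its estimate fails. The coupled run is a valid run of the training procedure. So the new learner has regret at most $\operatorname{Reg}_b(h)+\eta$.

Its blind runs are exactly the label-free runs. Theorem 1 gives the first claim.

If $N_{\vartheta_0}\equiv0$, the first term of (1) vanishes at $\vartheta_0$ on every sample. In a blind run, plain gradient descent therefore never moves. Every recorded function is a tangent feature at $\vartheta_0$ or a constant. Merging duplicate features does not increase $\|w\|_1$ in (2), so Lemma 8 gives the second claim. ∎

## D Example: symmetric distributions

When the marginal has symmetries, they identify near-optimal features. This yields lower bounds without constructing a family of hard tasks.

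**Theorem 11.** *Suppose a finite group $\Gamma$ acts on $X$ and preserves both $P_X$ and $H$. Suppose a $(q,\tau)$-learner with $\tau\le\eta$ has agnostic excess risk $\epsilon$. Then there is a $\Gamma$-invariant subspace $V\subseteq L_2(P_X)$ with*
$$\dim V\le\frac{q+1}{\eta\tau^2},\qquad \max_{h\in H}\min_{p\in V}\mathbb E|h-p|\le2\epsilon+2\eta .$$

**Proof.** Conjugate the learner by a uniformly random element of $\Gamma$. This preserves its guarantee. For the new learner, the operator $K=\mathbb E_s\sum_{\phi\in F(s)}\phi\otimes\phi$ commutes with $\Gamma$ and has trace at most $q+1$.

Let $V$ be the sum of the eigenspaces with eigenvalue above $\eta\tau^2$. It is invariant and has the stated dimension. If a task $\psi$ is orthogonal to $V$, Markov's inequality gives
$$\Pr_s[M_s(\psi)>\tau]\le\langle\psi,K\psi\rangle/\tau^2\le\eta.$$
Lemma 6 then gives $\langle\psi,h\rangle\le2\epsilon+2\eta$. By linear programming duality, the maximum of $\langle\psi,h\rangle$ over such tasks is the $L_1$ distance from $h$ to $V$. ∎

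Let $V_k$ be the space of functions on $\{0,1\}^n$ that agree, on each Hamming slice, with some polynomial of degree at most $k$. Features of this kind were used for disjunctions in [FK15].

**Corollary 12.** *Let $P_X$ and $H$ be invariant under permutations of the $n$ coordinates, and let $k+1\le n/2$. Suppose some $h\in H$ has $L_1$ distance greater than $2\epsilon+2\eta$ from $V_k$. Then every $(q,\tau)$-learner with $\tau\le\eta$ and agnostic excess risk $\epsilon$ satisfies*
$$\frac{q+1}{\tau^2}\ge\frac{\eta}{n+1}\binom n{k+1}.$$

**Proof.** The functions on a slice decompose into irreducible representations of the symmetric group, indexed by $j\le n/2$. Component $j$ has dimension $\binom nj-\binom n{j-1}\ge\binom nj/(n+1)$. The components with $j\le k$ span the polynomials of degree at most $k$ [Fil16].

The space $V$ of Theorem 11 is not contained in $V_k$. It must therefore contain an irreducible representation with $j\ge k+1$, so $\dim V\ge\binom n{k+1}/(n+1)$. ∎

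Since $\dim V_{k+1}\le(n+1)^2\binom n{k+1}$, regression on these spaces is optimal among SQ learners up to polynomial factors and an additive $O(\eta)$ in excess risk. This holds for every exchangeable marginal and every permutation-invariant class.
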